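# When Do Covering Distributions Exist? A Sharp Threshold in Smoothed MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao (2023) showed that offline RL is sample-efficient under weak realizability when the learner is given a distribution that covers all near-optimal policies. We ask when such a distribution exists with a constant that does not grow with the state space. If near-optimality is measured by return, the assumption implies all-policy coverage. It suffices, however, to cover the policies whose actions are all within $\tau$ of greedy. We prove that in every finite discounted MDP, after Gaussian or Laplace noise of scale $b$ is added to the rewards, one distribution covers all these policies with expected constant at most $2$. The radius $\tau$ is of order $b(1-\gamma)$, up to logarithms in the number of actions, and is independent of the number of states. This radius marks a phase transition, which we locate exactly for exponential noise. We also determine the best constant with which any distribution converts average advantage into suboptimality. With a suitable covering distribution, Mao's estimator learns at rate $N^{-1/2}\log N$.

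## 1 Introduction and related works

In offline reinforcement learning (RL), a learner can often estimate the optimal value function $Q^\star$ under a given distribution. The greedy policy may still fail. When two actions are nearly tied, a small error can send the policy to states where nothing was estimated. Liu et al. (2026) show that this obstacle is information-theoretic, even with Bellman completeness and coverage of the optimal policy.

From the *MDP side*, the usual remedy is to exclude near-ties. Chen and Jiang (2022) assume an action gap, Uehara et al. (2023) assume a soft margin, and Liu et al. (2026) also allow a curvature condition. Another remedy is to regularize the objective (Zhan et al., 2022).

From the *coverage side*, Mao (2023) allows ties and assumes an additional covering distribution that dominates the occupancies of all non-stationary near-optimal policies. The resulting bound is proportional to the covering constant. That work does not examine whether any distribution makes this constant small.

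Smoothed analysis (Spielman and Teng, 2004) offers a way to connect the two sides, because random rewards break ties. In the tradition of the isolation lemma (Mulmuley et al., 1987), Li et al. (2020, Lemma 6) show that uniform noise of width $b$ creates action gaps of order $b(1-\gamma)/(|\mathcal S||\mathcal A|^2)$. Loff and Skomra (2024, 2026) bound related condition numbers for deterministic games. These bounds deteriorate polynomially with the number of states. For the smallest gap this is unavoidable, since a large MDP can have near-ties at a constant fraction of its states even after perturbation.

This leads to our question:

> *In a large MDP with generic rewards, can one distribution cover all near-optimal behavior, and how far from optimal can that behavior be?*

We answer it by allowing many near-ties and showing that, below a critical radius, chains of them add little to the region that must be covered.

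**Table 1: Treatments of near-ties.** Here $b$ is the noise scale and $A$ is the number of actions.

| Work | Property | Status |
|---|---|---|
| Chen and Jiang (2022) | action gap | assumed |
| Uehara et al. (2023) | soft margin | assumed |
| Mao (2023) | cover of near-optimal policies | assumed |
| Li et al. (2020) | action gap | proved at radius $b(1-\gamma)/(\lvert\mathcal S\rvert A^2)$ |
| This paper | cover of near-greedy policies | proved at radius $b(1-\gamma)/\mathrm{polylog}(A)$ |

Our contributions are the following.

- (Section 3) We prove that every smoothed MDP has a covering distribution whose constant is independent of the number of states, and we find the radius at which this fails. The proof rests on an exact law for the optimal value function.
- (Section 4.1) We determine the best possible constant in the step from advantage to optimality. For two actions, our upper and lower bounds match, including a logarithm of the horizon.
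- (Section 4.2) We show that three levels of coverage give the rates $N^{-1/6}$, $N^{-1/3}$ and $N^{-1/2}\log N$ for the estimator that Mao (2023) analyzes at rate $N^{-1/4}$.

## 2 Preliminaries

Appendix A lists the main notation.

**Markov decision processes.** An MDP $(\mathcal S,\mathcal A,P,R,\gamma,\mu_0)$ has finitely many states, $A\ge2$ actions, a reward function $R:\mathcal S\times\mathcal A\to\mathbb R$, and effective horizon $H=1/(1-\gamma)$. We write $J_\pi$ for the return of a policy and $J^\star,V^\star,Q^\star$ for the optimal quantities. The number $V_{\max}$ is any upper bound on $H(\max R-\min R)$.

Let $T_s$ be the time of the first visit to $s$. The occupancy and the discounted hitting probability are
$$\mu_\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s),\qquad h_\pi(s)=\mathbb E_\pi[\gamma^{T_s}].$$
They satisfy $\mu_\pi\le h_\pi\le H\mu_\pi$.

The *gap* of an action is $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$, and $g(s)$ is the smallest positive gap at $s$. For a deterministic stationary policy, put $\Delta_\pi(s)=\Delta(s,\pi(s))$. The performance difference lemma (Kakade and Langford, 2002) states that $J^\star-J_\pi=\mathbb E_\pi\sum_t\gamma^t\Delta(s_t,a_t)$.

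**Near-greedy policies.** Let $\Pi_\tau$ consist of all policies, possibly randomized and history-dependent, that use only actions of gap at most $\tau$. Each is $H\tau$-optimal. The class contains every deterministic stationary policy that is $\tau$-optimal from all states. Define
$$\bar\mu_\tau(s)=\sup_{\pi\in\Pi_\tau}\mu_\pi(s),\qquad \bar h_\tau(s)=\sup_{\pi\in\Pi_\tau}h_\pi(s).$$
Each supremum is the optimal value of a finite discounted MDP, so a deterministic stationary policy attains it. The best covering constant for $\Pi_\tau$ is
$$C(\tau):=\min_{\mu}\sup_{\pi\in\Pi_\tau}\Big\|\frac{\mu_\pi}{\mu}\Big\|_\infty=\sum_s\bar\mu_\tau(s),$$
where the minimum is over state distributions and is attained by $\mu\propto\bar\mu_\tau$. This is the state version of the coverability coefficient of Xie et al. (2023), applied to $\Pi_\tau$.

**Smoothed MDPs.** The transitions and the initial distribution are arbitrary. The reward function is drawn once and then stays fixed.

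**Assumption 1 ($\sigma$-smoothed rewards).** The rewards $R(s,a)$ are independent. Each has a positive continuous density $f$ and a distribution function $F$ such that
$$\frac{f(x-z)}{F(x)}\le\frac1\sigma\Big(\log\frac1{F(x)}+\frac1A\Big)\qquad\text{for all }x\in\mathbb R,\ 0\le z\le\sigma .$$

The condition is invariant under translation. By Lemma 6, it holds for arbitrary base rewards plus independent noise of either of the following kinds:

- Laplace noise of scale $b$, with $\sigma=b/3$;
- Gaussian noise of variance $b^2$, with $\sigma=b/(8+4\sqrt{2\log A})$.

Under Assumption 1 we take $V_{\max}\ge\sigma$ and set
$$L=1+2\log(2A),\qquad \tau_0=\frac{\sigma}{2LH}.$$

## 3 From random rewards to covering distributions, the critical radius

Section 3.1 explains why we work with $\Pi_\tau$. Section 3.2 shows that this class can be covered, and Section 3.3 shows that the radius is sharp.

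### 3.1 The obstacle to return-based coverage

Mao (2023, Assumption 1) requires $\|\mu_\pi/\mu_c\|_\infty\le C_c$ for every policy with $J^\star-J_\pi\le\varepsilon_c$. Randomized policies are allowed, which has the following consequence.

**Proposition 1 (Return-based coverage implies all-policy coverage).** *If this requirement holds with $0<\varepsilon_c\le V_{\max}$, then $\|\mu_\pi/\mu_c\|_\infty\le C_cV_{\max}/\varepsilon_c$ for every policy $\pi$.*

*Proof.* State-action occupancies form a convex set, and each is realized by a stationary policy. Mix the occupancy of $\pi$, with weight $\varepsilon_c/V_{\max}$, into that of an optimal policy. The resulting policy is $\varepsilon_c$-optimal, so $(\varepsilon_c/V_{\max})\mu_\pi\le C_c\mu_c$. ∎

Thus $C_c/\varepsilon_c\ge C(\infty)/V_{\max}$, and $C(\infty)$ does not depend on the rewards. Mao's theorem applies only once the estimation error is below a multiple of $\varepsilon_c/C_c$. No perturbation of the rewards can therefore remove its dependence on all-policy coverage.

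Passing to $\Pi_\tau$ without a perturbation does not help either. The following family shows this, and it also supplies both of our lower bounds.

**The tree $\mathcal T(D,n)$.** The states at depth $t\le D$ are the words $(a_0,j_0,\dots,a_{t-1},j_{t-1})$ with $j_i\in\{1,\dots,n\}$. The process starts at the empty word. At depth less than $D$, action $a$ appends $(a,j)$ with $j$ uniform. At a leaf, action $1$ leads to an absorbing state $\top$, and the other actions lead to an absorbing state $\bot$. The base reward is $1$ at $\top$ and $0$ elsewhere.

With two actions, $n=1$ and no noise, all inner actions are tied. Hence $C(0)\ge(1-\gamma)(2\gamma)^D$, which is polynomial in $|\mathcal S|$ when $\gamma>1/2$.

### 3.2 Near-greedy concentrability

**Theorem 1 (Existence of covering distributions).** *Under Assumption 1, if $0<\tau\le\sigma/2$ and $\gamma e^{L\tau/\sigma}<1$, then*
$$\mathbb E\,C(\tau)\le\frac{1-\gamma}{1-\gamma e^{L\tau/\sigma}} .$$
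*In particular $\mathbb E\,C(\tau_0)\le2$. Moreover, the mass $M(u)=\sum_s\bar h_{\tau_0}(s)\mathbf 1[g(s)\le u]$ satisfies*
$$\mathbb E\,M(u)\le2\min\{u/\tau_0,\,H\}\qquad\text{for all }u>0. \tag{1}$$

It would not suffice to show that the optimal policy rarely meets a near-tie. A policy in $\Pi_\tau$ may deviate any number of times, and all the gaps it meets are coupled through $V^\star$. Two lemmas describe this dependence exactly.

Let $f_{sa}$ and $F_{sa}$ be the density and distribution function of $R(s,a)$. For $v\in\mathbb R^{\mathcal S}$, put
$$\theta_{sa}(v)=v(s)-\gamma\sum_{s'}P(s'\mid s,a)v(s'),$$
so that $R(s,a)=\theta_{sa}(V^\star)-\Delta(s,a)$. The first lemma conditions on the optimal basis of a linear program, an idea due to Dyer, Frieze and McDiarmid (1986).

**Lemma 2 (Conditional independence of gaps).** *Suppose the rewards are independent and have densities. Almost surely each state has a unique optimal action $\pi^\star(s)$. Given $(\pi^\star,V^\star)$, the gaps $\Delta(s,a)$ with $a\ne\pi^\star(s)$ are independent, with densities*
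$$z\mapsto \frac{f_{sa}(\theta_{sa}(V^\star)-z)}{F_{sa}(\theta_{sa}(V^\star))},\qquad z>0.$$

*Proof.* Fix a deterministic stationary $\pi$ with state transition matrix $P^\pi$. Consider the linear map from $(v,(z_{sa})_{a\neq\pi(s)})$ to rewards given by
$$R(s,\pi(s))=\theta_{s\pi(s)}(v),\qquad R(s,a)=\theta_{sa}(v)-z_{sa}\quad(a\ne\pi(s)).$$
It is block triangular, and its determinant has absolute value $\det(I-\gamma P^\pi)$. This number is positive because $I-tP^\pi$ is invertible for all $t\in[0,\gamma]$.

By the Bellman optimality equation, the map sends $\{z\ge0\}$ onto the rewards for which $\pi$ is optimal at every state. On this set $V^\star=v$ and $\Delta=z$. A tie requires some $z_{sa}=0$, which is a null event. Hence $(\pi^\star,V^\star,\Delta)$ has density
$$\det(I-\gamma P^\pi)\prod_s\Big[f_{s\pi(s)}(\theta_{s\pi(s)}(v))\prod_{a\ne\pi(s)}f_{sa}(\theta_{sa}(v)-z_{sa})\Big] \tag{2}$$
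on $\{z>0\}$. This density factorizes in $z$. ∎

Under Assumption 1, near-ties at $s$ are therefore likely only when the numbers $F_{sa}(\theta_{sa}(V^\star))$ are small. The next lemma gives the joint law of their products
$$\Psi_s(v)=\prod_aF_{sa}(\theta_{sa}(v)).$$

**Lemma 3 (The Bellman quantiles are i.i.d.).** *Suppose the rewards are independent with positive continuous densities. For every transition kernel, the variables $\Psi_s(V^\star)$, $s\in\mathcal S$, are independent and uniform on $(0,1)$.*

*Proof.* Put $c_{sa}(v)=f_{sa}(\theta_{sa}(v))\prod_{a'\ne a}F_{sa'}(\theta_{sa'}(v))$. Row $s$ of the Jacobian of $\Psi$ is
$$\sum_ac_{sa}(v)\big(e_s-\gamma P(\cdot\mid s,a)\big),$$
where $e_s$ is the unit vector at $s$. The determinant is linear in each row, so
$$\det\nabla\Psi(v)=\sum_\pi\det(I-\gamma P^\pi)\prod_sc_{s\pi(s)}(v)>0 .$$
Integrating (2) over $z$ and summing over $\pi$ gives the same expression. Thus $\det\nabla\Psi$ is the density of $V^\star$.

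The map $\Psi$ is also injective. If $v\ne v'$, we may assume that $v-v'$ has a positive maximum $c$, attained at $s$. Then $\theta_{sa}(v)-\theta_{sa}(v')\ge(1-\gamma)c>0$ for every $a$, so $\Psi_s(v)>\Psi_s(v')$.

It follows that $\Psi$ is a diffeomorphism onto an open subset of $(0,1)^{\mathcal S}$, and $\Psi(V^\star)$ has density $1$ on that subset. A density integrates to $1$, so the subset has full measure. ∎

**Proof sketch of Theorem 1.** We bound $\bar\mu_\tau$ by a sum over paths. By Lemma 2, each new state on a path multiplies the expected mass by at most $1+(\tau/\sigma)(1+\ell_s)$, where $\ell_s=-\log\Psi_s(V^\star)$. By Lemma 3, the $\ell_s$ are independent standard exponentials. The paths may favor states with large $\ell_s$, but in $t$ steps they have only $A^t$ action sequences to choose from. This costs the factor $\log A$ in $L$. Appendix C.1 gives the full proof.

### 3.3 The phase transition

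For i.i.d. noise variables $\zeta_1,\dots,\zeta_A$, let
$$m(\tau)=\mathbb E\,\#\{a:\zeta_a\ge\max\nolimits_{a'}\zeta_{a'}-\tau\}.$$

**Theorem 2 (The critical radius).** *Fix $A$, $\gamma$ and $\tau>0$. Add i.i.d. noise with a density and finite variance to the base rewards.*

1. *The supremum over finite MDPs satisfies*
$$\sup\mathbb E\,C(\tau)\ \ge\ \begin{cases}\dfrac{1-\gamma}{1-\gamma m(\tau)}&\text{if }\gamma m(\tau)<1,\\[2mm] \infty&\text{otherwise.}\end{cases} \tag{3}$$
2. *If $\gamma m(\tau)>1$, then $C(\tau)\to\infty$ in probability along some sequence of MDPs.*
3. *If the noise is minus an exponential variable of mean $b$, then $m(\tau)=1+(A-1)(1-e^{-\tau/b})$ and (3) is an equality.*

In the exponential case with $\gamma A>1$, the critical radius is therefore exactly
$$\tau^\star=-b\log\Big(1-\frac{1-\gamma}{\gamma(A-1)}\Big).$$

**Remark 1.** For Gaussian or Laplace noise of scale $b$ and $H\ge20$, we have $\gamma m(20b/H)>1$. Together with Theorem 1, this places the critical radius at $b/H$, up to constants and powers of $\log A$.

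Theorem 2 and Remark 1 are proved in Appendix C.2.

## 4 Algorithm and analysis

We keep the value estimator of Mao (2023), which adapts that of Uehara et al. (2023), and replace the policy-ratio step by a greedy step. The dataset $\mathcal D$ has $N$ i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim d^{\mathcal D}$, $r=R(s,a)$ and $s'\sim P(\cdot\mid s,a)$.

> **Algorithm 1.** *Input:* $\mathcal D$, classes $\mathcal Q$ and $\mathcal W$, a covering distribution $d_c(s,a)=\mu_c(s)\pi_c(a\mid s)$, and a number $U_{\mathcal B}$.
>
> 1. Compute
> $$\hat q\in\arg\min_{q\in\mathcal Q}\max_{w\in\mathcal W}\Big\{\tfrac12\mathbb E_{d_c}[q^2]+\frac1N\sum_{\mathcal D}w(s,a)\big[r+\gamma\max_{a'}q(s',a')-q(s,a)\big]\Big\}.$$
> 2. Output $\hat\pi(s)\in\arg\max\{\hat q(s,a):\pi_c(a\mid s)\ge1/U_{\mathcal B}\}$.

Section 4.1 studies the best choice of $\mu_c$, Section 4.2 gives the finite-sample guarantee, and Section 4.3 compares it with earlier work. The proofs are in Appendix D.

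### 4.1 The best covering distribution

The purpose of $\mu_c$ is to turn a small average gap into a small loss of return. To measure how well any distribution can do this, let $K$ be the least constant for which some state distribution $\mu$ satisfies
$$J^\star-J_\pi\le K\,\langle\mu,\Delta_\pi\rangle\qquad\text{for all deterministic stationary }\pi.$$

Without noise, $K$ can be polynomial in $|\mathcal S|$. In $\mathcal T(D,1)$ with two actions, some leaf has $\mu$-mass at most $2^{-D}$. The policy that walks to this leaf and errs only there shows that $K\ge(2\gamma)^D$.

The next lemma links $K$ to near-greedy coverage. It is a first-mistake argument of the kind used in imitation learning (Ross and Bagnell, 2010).

**Lemma 4 (From advantage to optimality).** *If $0<\tau\le V_{\max}/H$, every deterministic stationary $\pi$ satisfies*
$$J^\star-J_\pi\le V_{\max}\sum_s\bar h_\tau(s)\min\{1,\Delta_\pi(s)/\tau\}.$$

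**Theorem 3 (The optimal conversion constant).**

1. *Under Assumption 1, with probability at least $1-\delta$,*
$$K\le\frac{4L}{\delta}\cdot\frac{V_{\max}H(1+\log H)}{\sigma}.$$
*The distribution $\mu(s)\propto\bar h_{\tau_0}(s)/\max\{g(s),\tau_0\}$ achieves this bound.*
2. *Let $H$ be an integer and $2^{-H}\le b\le1/H$. Add Gaussian noise of variance $b^2$ to the two-action tree $\mathcal T(4H,H^6)$. With probability tending to $1$ as $H\to\infty$, uniformly in $b$, we may take $V_{\max}=2H$, and*
$$K\ge c\,\frac{V_{\max}H\log H}{b}$$
*for an absolute constant $c>0$.*

For two actions, $L$ and $b/\sigma$ are absolute constants, so the bounds match at fixed confidence. In particular, the factor $\log H$ is necessary.

### 4.2 Finite-sample guarantee

We now shift the rewards into $[0,V_{\max}/H]$. This changes no gap, occupancy or suboptimality. The objects in the following assumptions may be chosen after the rewards are drawn. We write $P_{\pi^\star}$ for the operator that moves a state-action measure forward one step under $\pi^\star$.

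**Assumption 2 (Weak realizability).** The class $\mathcal Q$ is finite, takes values in $[0,V_{\max}]$, and contains $Q^\star$. The class $\mathcal W$ is finite, takes values in $[0,U_{\mathcal W}]$, and contains a function $w^\star$ with
$$w^\star d^{\mathcal D}=(I-\gamma P_{\pi^\star})^{-1}(d_cQ^\star).$$
The support of $d^{\mathcal D}$ contains that of $(I-\gamma P_{\pi^\star})^{-1}d_c$.

**Assumption 3 (Action coverage).** For every $s$, $\pi_c(\pi^\star(s)\mid s)\ge1/U_{\mathcal B}$.

Both follow from the data and function-class assumptions of Mao (2023). We use one result from that paper.

**Lemma 5 ($L^2$ error; Mao, 2023, Lemma 6).** *Under Assumption 2, with probability at least $1-\delta$,*
$$\mathbb E_{d_c}[(\hat q-Q^\star)^2]\le4\varepsilon_{\rm stat},\qquad\varepsilon_{\rm stat}=U_{\mathcal W}V_{\max}\sqrt{\frac{2\log(2|\mathcal Q||\mathcal W|/\delta)}N}.$$

Define a distribution that gives extra weight to near-ties:
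$$\mu^\dagger(s)\ \propto\ \frac{\bar h_{\tau_0}(s)}{\max\{g(s),\tau_0N^{-1/4}\}\,\max\{g(s),\tau_0\}} .$$

**Theorem 4 (Three levels of coverage).** *Fix $N$ and $\delta$. Under Assumption 1, with probability at least $1-2\delta$ the rewards have the following property. Suppose Assumptions 2 and 3 hold, and put*
$$\Gamma=8C_cU_{\mathcal B}U_{\mathcal W}V_{\max}\,\tau_0^{-2}\sqrt{2\log(2|\mathcal Q||\mathcal W|/\delta)} .$$
*Then, with probability at least $1-\delta$ over the data, the output of Algorithm 1 satisfies:*

1. *If $\mu_{\pi^\star}\le C_c\mu_c$, then $J^\star-J_{\hat\pi}\le V_{\max}(2/\delta+H\Gamma)\,N^{-1/6}$.*
2. *If $\bar\mu_{\tau_0}\le C_c\mu_c$, then $J^\star-J_{\hat\pi}\le V_{\max}(2/\delta+H\Gamma)\,N^{-1/3}$.*
3. *If $\mu^\dagger\le C_c\mu_c$, then $J^\star-J_{\hat\pi}\le V_{\max}\,\delta^{-1}(1+\Gamma)(4+\log N)\,N^{-1/2}$.*

**Remark 2 (Size of the constants).** The conditions in parts 1 and 3 can be met with $C_c=1$. By Theorem 1, the condition in part 2 can be met with $C_c\le2/\delta$, with probability at least $1-\delta$. A uniform $\pi_c$ gives $U_{\mathcal B}=A$. Taking $d^{\mathcal D}=(1-\gamma)(I-\gamma P_{\pi^\star})^{-1}d_c$ gives $w^\star\le HV_{\max}$.

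Thus $|\mathcal S|$ need enter the coverage constants only through the reward range. For base rewards in $[0,1]$ and Gaussian noise, this range is $1+O(b\sqrt{\log(|\mathcal S|A/\delta)})$ with probability at least $1-\delta$.

### 4.3 Comparison with related works

**Gap and margin assumptions.** Part 1 of Theorem 4 is the soft-margin argument of Uehara et al. (2023), with the margin supplied by (1). Parts 2 and 3 use the full strength of (1), which controls near-ties on all near-greedy trajectories at once. The lower bound of Liu et al. (2026) concerns worst-case rewards and is consistent with these results.

**Covering distributions.** The guarantee of Mao (2023) holds for arbitrary rewards and has rate $N^{-1/4}$, but by Proposition 1 it needs all-policy coverage. For smoothed rewards, Theorem 4 removes this requirement, and parts 2 and 3 improve the rate.

**Perturbation arguments.** The gap bound of Li et al. (2020) gives $C(\tau)=1$ at a radius proportional to $1/|\mathcal S|$. Theorem 1 shows that accepting an expected constant of $2$ removes the dependence on $|\mathcal S|$, for a different family of noise laws. Lemma 3, which makes this possible in MDPs with cycles, appears to be new.

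**Limitations.** Our covering distributions depend on the realized MDP, so they remain side information for the learner. Assumption 1 excludes noise of bounded support. We do not claim that the rates in Theorem 4 are minimax optimal.

## 5 Conclusion and further work

Good covering distributions need not exist in the worst case, but they exist in every smoothed MDP. They cover all near-greedy policies up to a radius of about the noise scale divided by the horizon, and beyond that radius no bound independent of the state space is possible. For Gaussian and Laplace noise, the exact dependence of the radius on $A$ remains open. It is also open whether a bounded density alone gives a radius that is inverse polynomial in $H$ and independent of $|\mathcal S|$.

## References

- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities.* Oxford University Press.
- J. Chen and N. Jiang (2022). Offline reinforcement learning under value and density-ratio realizability: the power of gaps. arXiv:2203.13935.
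- M. Dyer, A. Frieze and C. McDiarmid (1986). On linear programs with random costs. *Mathematical Programming* 35.
- S. Kakade and J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- G. Li, Y. Wei, Y. Chi and Y. Chen (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900.
- H. Liu, B. Snyder and C.-Y. Wei (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
- B. Loff and M. Skomra (2024). Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975.
- B. Loff and M. Skomra (2026). Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149.
- C. Mao (2023). Offline reinforcement learning with additional covering distributions. arXiv:2305.12679.
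- K. Mulmuley, U. Vazirani and V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.
- S. Ross and J. A. Bagnell (2010). Efficient reductions for imitation learning. *AISTATS*.
- D. Spielman and S.-H. Teng (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51.
- M. Uehara, N. Kallus, J. D. Lee and W. Sun (2023). Offline minimax soft-Q-learning under realizability and partial coverage. arXiv:2302.02392.
- T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- W. Zhan, B. Huang, A. Huang, N. Jiang and J. D. Lee (2022). Offline reinforcement learning with realizability and single-policy concentrability. arXiv:2202.04634.

## A Notations

| Symbol | Meaning |
|---|---|
| $\Delta(s,a)$, $g(s)$ | gap of an action, smallest positive gap at $s$ |
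| $\Pi_\tau$ | policies that use only gaps at most $\tau$ |
| $\bar\mu_\tau$, $\bar h_\tau$ | largest occupancy and hitting probability over $\Pi_\tau$ |
| $C(\tau)$ | best covering constant for $\Pi_\tau$ |
| $M(u)$ | $\bar h_{\tau_0}$-mass of the states with $g(s)\le u$ |
| $K$ | best constant from average gap to suboptimality |
| $L$, $\tau_0$ | $1+2\log(2A)$ and $\sigma/(2LH)$ |

## B Helper lemmas

### B.1 Noise distributions

**Lemma 6.** *Laplace and Gaussian noise satisfy Assumption 1 with the values of $\sigma$ given in Section 2.*

*Proof.* By scaling, take $b=1$. Write $\ell=\log(1/F(x))$. We use
$$\min\{F,1-F\}\le F\ell/\log2 .$$
This is immediate for $F\le1/2$. On $[1/2,1]$ the right side is concave in $F$ and equals $1-F$ at both endpoints.

*Laplace.* Here $f=\min\{F,1-F\}$ and $f(x-z)\le e^zf(x)$. For $z\le1/3$, the ratio in Assumption 1 is at most $e^{1/3}\ell/\log2\le3\ell$.

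*Gaussian.* Put $x_0=1+\sqrt{2\log A}$, so that $\sigma=1/(4(1+x_0))$. The Mills ratio bound gives $f(x)\le(1+|x|)\min\{F,1-F\}$. There are three cases.

- If $x\ge x_0$, then $f(x-z)\le1/(A\sqrt{2\pi})$ and $F\ge1/2$. The ratio is at most $1/A$.
- If $0\le x<x_0$, then $f(x-z)\le e^{xz}f(x)\le e^{1/4}f(x)$. The ratio is at most $2(1+x_0)\ell$.
- If $x<0$, then $f(x-z)\le f(x)$ and $\ell\ge\log2+x^2/2\ge(1+|x|)/2$. The ratio is at most $2\ell$. ∎

### B.2 A path expansion

Let $\mathcal F$ be the $\sigma$-field generated by $(\pi^\star,V^\star)$. Choose $\mathcal F$-measurable numbers
$$p_{sa}\ge\Pr(\Delta(s,a)\le\tau\mid\mathcal F),\qquad p_{s\pi^\star(s)}=1,$$
and put $m_s=\sum_ap_{sa}$.

Given $\mathcal F$, draw one action at every state, independently, with probabilities $p_{sa}/m_s$. Run the resulting deterministic stationary policy from $\mu_0$. We call this the *auxiliary walk*. Let $\mathcal R_t=\{s_0,\dots,s_{t-1}\}$ be its set of visited states, and let
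$$Z_t=\mathbb E\prod_{s\in\mathcal R_t}m_s,\qquad Z_0=1,$$
where the expectation is over both the rewards and the walk.

A path $\xi=(s_0,a_0,\dots,a_{t-1},s_t)$ is *consistent* if it takes the same action $\xi(s)$ at all visits to $s$ before time $t$. Put
$$P(\xi)=\mu_0(s_0)\prod_{i<t}P(s_{i+1}\mid s_i,a_i),\qquad\mathcal R(\xi)=\{s_0,\dots,s_{t-1}\}.$$
The auxiliary walk follows only consistent paths. Given $\mathcal F$, it follows $\xi$ with probability
$$P(\xi)\prod_{s\in\mathcal R(\xi)}\frac{p_{s\xi(s)}}{m_s}\ \le\ P(\xi). \tag{4}$$

**Lemma 7 (Path expansion).** *Under the hypotheses of Lemma 2,*
$$\mathbb E\,C(\tau)\le(1-\gamma)\sum_{t\ge0}\gamma^tZ_t.$$
*If $\Pr(g(s)\le u\mid\mathcal F)\le\alpha(m_s-1)$ for all $s$ and a constant $\alpha$, then also*
$$\mathbb E\sum_s\bar h_\tau(s)\mathbf 1[g(s)\le u]\le\alpha\sum_{t\ge0}\gamma^t(Z_{t+1}-Z_t).$$

*Proof.* Let $I(\xi)$ indicate that all actions of $\xi$ have gap at most $\tau$. A deterministic stationary policy attains $\bar\mu_\tau(x)$, and its paths are consistent. Hence
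$$\bar\mu_\tau(x)\le(1-\gamma)\sum_t\gamma^t\sum_{\xi\text{ consistent},\ s_t=x}P(\xi)I(\xi).$$
By Lemma 2, $\mathbb E[I(\xi)\mid\mathcal F]\le\prod_{s\in\mathcal R(\xi)}p_{s\xi(s)}$. Summing over $x$ and using (4) gives the first claim.

In the same way, $\bar h_\tau(x)$ is at most $\sum_t\gamma^t\sum_\xi P(\xi)I(\xi)$, where the inner sum is over consistent paths with $s_t=x\notin\mathcal R(\xi)$. For such a path, $g(x)$ and $I(\xi)$ are independent given $\mathcal F$. The left side of the second claim is therefore at most
$$\alpha\sum_t\gamma^t\,\mathbb E\Big[\mathbf 1[s_t\notin\mathcal R_t]\,(m_{s_t}-1)\prod_{s\in\mathcal R_t}m_s\Big].$$
The expectation equals $Z_{t+1}-Z_t$. ∎

## C Detailed proofs for Section 3

### C.1 Proof of Theorem 1

Put $\kappa=\tau/\sigma\le1/2$. For $a\ne\pi^\star(s)$, set
$$p_{sa}=\kappa\Big(\log\frac1{F_{sa}(\theta_{sa}(V^\star))}+\frac1A\Big).$$
Lemma 2 and Assumption 1 give $\Pr(\Delta(s,a)\le u\mid\mathcal F)\le(u/\tau)p_{sa}$ for every $u\le\sigma$. So Lemma 7 applies, with $\alpha=u/\tau$ in its second claim. Also
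$$m_s\le1+\kappa(1+\ell_s),\qquad\ell_s=-\log\Psi_s(V^\star).$$

Let $Y_t=\sum_{s\in\mathcal R_t}\ell_s$. By Lemma 3, the $\ell_s$ are independent and $\mathbb Ee^{\ell_s/2}=2$. The weights $P(\xi)$ of all paths of length $t$ sum to $A^t$. The inequality in (4) then gives
$$\mathbb Ee^{Y_t/2}\le\sum_\xi P(\xi)\,\mathbb E\prod_{s\in\mathcal R(\xi)}e^{\ell_s/2}\le(2A)^t .$$
Since $2\kappa\le1$, Jensen's inequality yields
$$Z_t\le e^{\kappa t}\,\mathbb Ee^{\kappa Y_t}\le e^{\kappa t}(2A)^{2\kappa t}=\rho^t,\qquad\rho:=e^{L\kappa}.$$
The first claim of Lemma 7 now proves the bound on $\mathbb E\,C(\tau)$.

At $\tau=\tau_0$ we have $\rho=e^{1/(2H)}\le(1-\frac1{2H})^{-1}$. Together with $\gamma\le(1-\frac1{2H})^2$, this gives
$$1-\gamma\rho\ge\frac1{2H},\qquad\rho-1\le\frac1H.$$
Hence $\mathbb E\,C(\tau_0)\le2$. Since $\bar h_{\tau_0}\le H\bar\mu_{\tau_0}$, we get $\mathbb E\,M(u)\le2H$ for every $u$. This proves (1) for $u>\sigma$, where $u/\tau_0>H$.

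For $u\le\sigma$, summation by parts gives
$$\sum_t\gamma^t(Z_{t+1}-Z_t)=(1-\gamma)\sum_t\gamma^t(Z_{t+1}-1)\le\frac{\rho-1}{1-\gamma\rho}\le2 .$$
The second claim of Lemma 7 then gives $\mathbb E\,M(u)\le2u/\tau_0$. ∎

### C.2 Proof of Theorem 2 and Remark 1

**Parts 1 and 2.** Consider $\mathcal T(D,n)$ with noise $\zeta$ of variance $\varsigma^2$. At an inner state, let $\bar V(s,a)$ be the average of $V^\star$ over the $n$ children of $(s,a)$. Define the local gap $\tilde\Delta(s,a)=\max_{a'}\zeta(s,a')-\zeta(s,a)$. Since $Q^\star=\zeta+\gamma\bar V$ at inner states,
$$|\Delta(s,a)-\tilde\Delta(s,a)|\le\max_{a'}|\bar V(s,a')-\bar V(s,a)|. \tag{5}$$

Condition on the noise at $\top$ and $\bot$. The values of the states at depth $t$ are then i.i.d., with some variance $v_t$. By the Efron–Stein inequality, the variance of a maximum of independent variables is at most the sum of their variances. Therefore
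$$v_D\le A\varsigma^2,\qquad v_t\le A(\varsigma^2+v_{t+1}/n).$$
For $n\ge2A$, induction gives $v_t\le2A\varsigma^2$. Each difference in (5) thus has second moment at most $4A\varsigma^2/n$.

Let $X_t$ be $n^{-t}$ times the number of words of depth $t$ whose actions all have $\Delta\le\tau$. Then
$$C(\tau)\ge(1-\gamma)\sum_{t\le D}\gamma^tX_t .$$
Define $\tilde X_t$ in the same way from $\tilde\Delta$. The law of $\tilde\Delta(s,a)$ does not depend on $n$ and has no atom at $\tau$. By (5), the probability that a fixed word is counted in only one of $X_t$ and $\tilde X_t$ tends to $0$ as $n\to\infty$, uniformly over words. Hence $\mathbb E|X_t-\tilde X_t|\to0$.

Independence gives $\mathbb E\tilde X_t=m(\tau)^t$. Letting $n\to\infty$ and then $D\to\infty$ proves part 1.

Now keep only the action of largest noise at the root. This bounds $\tilde X_D$ below by an average of $n$ i.i.d. variables, each at most $A^{D-1}$ and of mean $m(\tau)^{D-1}$. With probability tending to $1$ as $n\to\infty$,
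$$C(\tau)\ge\tfrac12(1-\gamma)\gamma^Dm(\tau)^{D-1}.$$
Taking $n$ large enough for each $D$ proves part 2.

**Part 3.** By memorylessness, the $A-1$ distances below the largest noise variable are independent exponentials of mean $b$. This gives the formula for $m(\tau)$.

A reward with base value $r$ has $F(x)=\min\{1,e^{(x-r)/b}\}$, so $F(x-\tau)\ge e^{-\tau/b}F(x)$. By Lemma 2, we may take $p_{sa}=1-e^{-\tau/b}$ for $a\neq\pi^\star(s)$ in Lemma 7. Then $m_s=m(\tau)$ and $Z_t\le m(\tau)^t$ in every MDP. This gives the matching upper bound.

**Remark 1.** The second largest noise variable is nonnegative with probability at least $1/4$. Given its value $y$, the largest has the noise law conditioned to exceed $y$. Both noise laws have hazard rate at least $1/(2b)$ on $[0,\infty)$, so
$$m(\tau)-1\ge\tfrac14\big(1-e^{-\tau/(2b)}\big).$$
For $\tau=20b/H$ and $H\ge20$, the right side is at least $15/(8H)$. This exceeds $1/(H-1)=1/\gamma-1$. ∎

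## D Detailed proofs for Section 4

### D.1 Proof of Lemma 4

Let $B=\{s:\Delta_\pi(s)>\tau\}$, and let $T$ be the first time in $B$. Let $\pi'$ follow $\pi$ outside $B$ and act optimally on $B$. Then $\pi'\in\Pi_\tau$, and the two policies induce the same law on the states up to time $T$. By the performance difference lemma,
$$\begin{aligned}J^\star-J_\pi&=\mathbb E_\pi\sum_{t<T}\gamma^t\Delta_\pi(s_t)+\mathbb E_\pi\big[\gamma^T(V^\star-V_\pi)(s_T)\big]\\&\le H\sum_{s\notin B}\mu_{\pi'}(s)\Delta_\pi(s)+V_{\max}\sum_{s\in B}h_{\pi'}(s).\end{aligned}$$
Finally use $\mu_{\pi'}\le h_{\pi'}\le\bar h_\tau$ and $H\le V_{\max}/\tau$. ∎

### D.2 Proof of Theorem 3

**Upper bound.** Either $\Delta_\pi(s)=0$ or $\Delta_\pi(s)\ge g(s)$. In both cases
$$\min\{1,\Delta_\pi(s)/\tau_0\}\le\frac{\Delta_\pi(s)}{\max\{g(s),\tau_0\}}.$$
Lemma 4 therefore gives $K\le V_{\max}\sum_s\bar h_{\tau_0}(s)/\max\{g(s),\tau_0\}$, with the stated $\mu$. By (1), the expectation of this sum is
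$$\int_{\tau_0}^\infty\frac{\mathbb E\,M(u)}{u^2}\,du\le\frac{2(1+\log H)}{\tau_0}.$$
Markov's inequality finishes the proof.

**Lower bound.** We construct many policies whose total loss is large, although their gaps sum to at most $2H$ at each state. Let $D=4H$ and $n=H^6$, so that $\log|\mathcal S|=O(H\log H)$. Throughout, $H$ is sufficiently large.

*Step 1: a typical event.* With probability tending to $1$,
$$|\zeta(s,a)|\le\tfrac12bH^{2/3}\ \text{ for all }(s,a),\qquad|\bar V(s,1)-\bar V(s,2)|\le b/H^2\ \text{ for all inner }s. \tag{6}$$
The first condition fails with probability at most $4|\mathcal S|e^{-H^{4/3}/8}$.

For the second, condition on the noise at $\top$ and $\bot$. Then $\bar V(s,a)$ is a maximum, over deterministic policies, of affine functions of the noise below $(s,a)$. At $i$ levels below $s$, each such function has $n^i$ nonzero coefficients, all at most $n^{-i}$. So $\bar V(s,a)$ is $\sqrt{2/n}$-Lipschitz in the Euclidean norm.

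The two averages have equal means and depend on disjoint coordinates, so their difference is centered and $2/\sqrt n$-Lipschitz. A $\lambda$-Lipschitz function of independent Gaussians of variance $b^2$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\lambda^2b^2)}$ (Boucheron et al., 2013). The second condition thus fails with probability at most $2|\mathcal S|e^{-H^2/8}$.

On the event (6), all noise is at most $H^{-1/3}/2$ in absolute value. Hence $V_{\max}=2H$ is valid, and action $2$ has gap in $[H/2,2H]$ at every leaf.

At an inner state, let $a^+$ be the action with the larger noise and $a^-$ the other. Put $z(s)=|\zeta(s,1)-\zeta(s,2)|/b$. By (5) and (6),
$$z(s)\le H^{2/3},\qquad\Delta(s,a^+)\le b/H^2,\qquad\Delta(s,a^-)\le bz(s)+b/H^2. \tag{7}$$

*Step 2: the policies.* Let $\Lambda=H/b\ge H^2$ and $\Lambda'=\lfloor\Lambda H^{-2/3}\rfloor$. Place $k=\lceil\Lambda H^{5/4}\rceil$ labeled tokens at the root. Each inner state divides its tokens between the two actions, and every child of $(s,a)$ receives a copy of the tokens sent to $a$.

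Call a state *central* if it is reached using only the actions $a^+$. A state with $x$ tokens sends the following number to $a^-$ and the rest to $a^+$:

- $y(s)=\lfloor\Lambda/\max\{z(s),H^{-1/4}\}\rfloor$, if it is central and has depth less than $H$;
- none, if it is not central and has depth less than $H$;
- $\min\{\lfloor x/2\rfloor,\Lambda'\}$, if it has depth at least $H$.

Since $y(s)\le\Lambda H^{1/4}$, the central states never run out of tokens.

Policy $\pi_i$ follows token $i$ at the inner states that hold it. It takes action $2$ at the leaves where $i$ is the only token. Everywhere else it acts optimally.

*Step 3: the gaps sum to little.* At every inner state, the number of tokens sent to $a^-$, multiplied by $z(s)$, is at most $\Lambda$. By (7),
$$\sum_i\Delta_{\pi_i}(s)\le b\Lambda+kb/H^2\le2H .$$
The same bound holds at the leaves, where at most one policy errs. The sum is zero at $\top$ and $\bot$. Hence $\sum_i\langle\mu,\Delta_{\pi_i}\rangle\le2H$ for every distribution $\mu$, and so
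$$\sum_i(J^\star-J_{\pi_i})\le2HK. \tag{8}$$

*Step 4: the losses sum to much.* A group sent to $a^-$ before depth $H$ has at most $\Lambda H^{1/4}$ tokens. From depth $H$ on, a group of size $x$ splits into groups of size at most $\max\{\lceil x/2\rceil,x-\Lambda'\}$.

Since $H\Lambda'\ge\Lambda H^{1/4}$, all descendants of such a group have size at most $2\Lambda'$ by depth $2H$. Since $2\Lambda'\le2H2^H\le2^{2H}$, repeated halving leaves each of its tokens alone by depth $4H$. Thus, whenever $\pi_i$ takes an action $a^-$ before time $H$, it goes on to err at a leaf.

A state of depth $t$ that holds token $i$ is reached by $\pi_i$ with probability $n^{-t}$. The performance difference lemma gives
$$\sum_i(J^\star-J_{\pi_i})\ge\gamma^{4H}\,\frac H2\sum_{t<H}n^{-t}\sum_{s\text{ central of depth }t}y(s). \tag{9}$$

There are $n^t$ central states of depth $t$. Given the noise at smaller depths, their values $y(s)$ are i.i.d. and bounded by $\Lambda H^{1/4}$. The density of $z(s)$ is at least $0.4$ on $[0,1]$, so
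$$\mathbb E\,y(s)\ge0.4\,\Lambda\int_{H^{-1/4}}^1\frac{dz}z-1=0.1\,\Lambda\log H-1 .$$
For $t\ge1$, Chebyshev's inequality shows that their average differs from this mean by more than $\Lambda$ with probability at most $H^{1/2}/n$.

Take a union bound over $t<H$ and intersect with (6). Since $\gamma^{4H}\to e^{-4}$, the right side of (9) is at least $c'H^2\Lambda\log H$ with probability tending to $1$, for an absolute $c'>0$. With (8), this gives $K\ge(c'/2)H^2\log H/b$. ∎

### D.3 Proof of Theorem 4

Put $u=\tau_0N^{-1/6}$ and $\epsilon=\tau_0N^{-1/4}$. Let
$$\psi(x)=\frac1{\max\{x,\epsilon\}\max\{x,\tau_0\}},\qquad G=\sum_s\bar h_{\tau_0}(s)\psi(g(s)),$$
so that $\mu^\dagger=\bar h_{\tau_0}\psi(g)/G$. By (1) and integration by parts,
$$\mathbb E\,G=\int_0^\infty|\psi'(x)|\,\mathbb E\,M(x)\,dx\le\frac2{\tau_0}\int_0^\infty\psi(x)\,dx=\frac{4+\frac12\log N}{\tau_0^2}.$$
By Markov's inequality, with probability at least $1-2\delta$ the rewards satisfy
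$$M(u)\le\frac{2N^{-1/6}}\delta,\qquad G\le\frac{4+\log N}{\delta\tau_0^2}. \tag{10}$$

Fix such rewards, and write $e=\hat q-Q^\star$. By Assumption 3, $\pi^\star(s)$ is eligible in the greedy step. If $\hat\pi(s)\ne\pi^\star(s)$, then
$$\Delta_{\hat\pi}(s)^2\le\big(|e(s,\pi^\star(s))|+|e(s,\hat\pi(s))|\big)^2\le2U_{\mathcal B}\sum_a\pi_c(a\mid s)e(s,a)^2 .$$
Otherwise $\Delta_{\hat\pi}(s)=0$. On the event of Lemma 5, it follows that
$$C_c\langle\mu_c,\Delta_{\hat\pi}^2\rangle\le8C_cU_{\mathcal B}\varepsilon_{\rm stat}=\Gamma\tau_0^2N^{-1/2}. \tag{11}$$

**Part 1.** Apply Lemma 4 with $\tau$ smaller than $\tau_0$ and than every positive gap. Then $\bar h_\tau=h_{\pi^\star}$, which is at most both $\bar h_{\tau_0}$ and $HC_c\mu_c$. Since $\mathbf 1[\Delta_{\hat\pi}>0]\le\mathbf 1[g\le u]+\Delta_{\hat\pi}^2/u^2$,
$$J^\star-J_{\hat\pi}\le V_{\max}\Big(M(u)+\frac{HC_c\langle\mu_c,\Delta_{\hat\pi}^2\rangle}{u^2}\Big). \tag{12}$$
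Now substitute (10) and (11).

**Part 2.** Apply Lemma 4 with $\tau=\tau_0$. Here $\bar h_{\tau_0}\le HC_c\mu_c$ and
$$\min\{1,\Delta_{\hat\pi}/\tau_0\}\le\frac u{\tau_0}\Big(\mathbf 1[g\le u]+\frac{\Delta_{\hat\pi}^2}{u^2}\Big).$$
So (12) holds with the additional factor $u/\tau_0=N^{-1/6}$.

**Part 3.** We claim that
$$\min\{1,\Delta_{\hat\pi}/\tau_0\}\le(\Delta_{\hat\pi}^2+\epsilon^2)\,\psi(g).$$
This is trivial if $\Delta_{\hat\pi}=0$. If $0<\Delta_{\hat\pi}\le\epsilon$, then $g\le\epsilon$ and $\epsilon^2\psi(g)=\epsilon/\tau_0$. If $\Delta_{\hat\pi}>\epsilon$, then $\psi(g)\ge\psi(\Delta_{\hat\pi})$, and $\Delta_{\hat\pi}^2\psi(\Delta_{\hat\pi})$ equals the left side.

Lemma 4 with $\tau=\tau_0$ now gives
$$J^\star-J_{\hat\pi}\le V_{\max}\,G\,\big(\langle\mu^\dagger,\Delta_{\hat\pi}^2\rangle+\epsilon^2\big).$$
Substituting $\mu^\dagger\le C_c\mu_c$, (10) and (11) completes the proof. ∎
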